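# A SHORT PROOF OF THE LOVÁSZ–SIMONOVITS VOLUME THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Lovász and Simonovits on approximating the volume of a convex body in $\mathbb R^n$. If the body contains the unit ball and lies in the concentric ball of radius $D$, our algorithm achieves a fixed relative error with probability $3/4$, using $O(n^2D^2\log^3(nD))$ weak membership tests. After rounding by the ellipsoid method, which needs a separation oracle and known inner and outer radii, this is $O(n^5\log^3 n)$. This one bound covers their results for general bodies, centrally symmetric bodies and polytopes.

The proof uses no localization, conductance or mixing times. It is an induction based on one inequality for normal distributions restricted to convex sets, which we prove in full.

## 0. Introduction.

### a. Survey of results.

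Dyer, Frieze and Kannan (1991) showed that randomization makes it possible to approximate the volume of a convex body $K\subseteq\mathbb R^n$ in polynomial time. The main theorem of Lovász and Simonovits (1993) [LS] says that relative error $\varepsilon$ can be achieved with probability $1-\delta$ using

$$O\big(n^7\varepsilon^{-2}\log^2 n\,\log^2(1/\varepsilon)\log(1/\delta)\big)$$

calls to a weak separation oracle. The factor $n^7\log^2n$ drops to $n^6\log^4n$ if $K$ is centrally symmetric or is a polytope with polynomially many facets, and to $n^5\log^4 n$ if it is both. It is assumed that $\varepsilon>2^{-n}$ and that the given outer and inner radii satisfy $R/r<n^n$. This is their Corollary 4.2. It rests on their Theorem 4.1, which concerns bodies approximately sandwiched between two balls.

We prove both statements (Corollaries 3.2 and 3.3). For every convex body with $R/r<n^n$ we obtain

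$$O\big(n^5\varepsilon^{-2}\log^2 n\,\log(n/\varepsilon)\log(1/\delta)\big)$$

calls, which is below all three bounds. The other results of [LS], such as the localization lemma and the sampling theorem, are neither used nor reproved.

Faster algorithms are known, as the following table shows; our contribution is the proof. (The star hides logarithmic factors and the dependence on $\varepsilon$ and $\delta$.)

| Authors | Year | Oracle calls |
|---|---|---|
| Dyer, Frieze and Kannan | 1991 | $O^*(n^{23})$ |
| Lovász and Simonovits | 1993 | $O^*(n^7)$ |
| Kannan, Lovász and Simonovits | 1997 | $O^*(n^5)$ |
| Lovász and Vempala | 2006 | $O^*(n^4)$ |
| Cousins and Vempala (well-rounded bodies) | 2018 | $O^*(n^3)$ |
| Jia, Laddha, Lee and Vempala | 2026 | $O^*(n^{3.5})$ |
| Liu, Peng, Stepin and Tang (preprint) | 2026 | $O^*(n^3)$ |

The simplest earlier analysis known to us, and the closest to ours, is that of Kook, Vempala and Zhang (2024) [KVZ], Kook and Zhang (2025) [KZ], and Kook and Vempala (2025). It has six ingredients:

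1. Poincaré or logarithmic Sobolev inequalities for log-concave measures;
2. a heat flow argument that turns these into mixing bounds;
3. a proof that each phase of the algorithm gives the next a good starting distribution;
4. a variance bound for the ratio estimated in each phase;
5. control of the dependence between samples;
6. a count of the rejected trial points.

We keep the last ingredient and replace the other five by Lemma 1.2 and one induction.

The algorithm follows a normal distribution restricted to $K$ while its variance grows slowly. It makes a single random step for each value of the variance and multiplies certain weights along the way. The product has expectation exactly $\mathrm{vol}(K)$. Its second moment is described by a function $f$ on $K$, and the distribution of the current point by a function $g$. We show that an inequality

$$f(x)g(y)\le e^{L|x-y|+c}$$

survives each step, with the same $L$ and a slightly larger $c$. Hence $f(x)g(y)\le5$ throughout. This bounds the variance, and it also gives the bound on the distribution of the current point that is needed to count rejections.

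All parts of the algorithm are known. The step is the proximal sampler of Lee, Shen and Tian (2021), adapted to convex bodies in [KVZ] and to restricted normal distributions in [KZ]. Our count of rejections follows the idea of those two papers, which builds on Belkin, Narayanan and Niyogi (2013). The family of distributions is the Gaussian cooling of Cousins and Vempala (2018). Narayanan and Rakhlin (2017) used a random walk to track a slowly changing log-concave distribution.

The estimator is the annealed importance sampling of Jarzynski (1997) and Neal (2001). Guo, Tao and Chen (2025) analyze it for Langevin dynamics, and Patel, Campbell and Bouchard-Côté (2026) under ergodicity assumptions. Le Fay, Chopin and Vihola (2026) apply a related estimator to volume computation, starting from mixing bounds.

The analysis also has precedents. Lemma 1.1 is due to Cordero-Erausquin and Maurey (2017). Lemma 1.2 combines a concentration inequality in the style of Maurey (1991) with the contraction property of the proximal sampler, for which see Chen, Chewi, Salim and Wibisono (2022). The principle that contraction gives concentration along a Markov chain goes back to Marton (1996); see also Djellout, Guillin and Wu (2004). What we believe to be new is the use of one such inequality to carry the whole analysis of a volume algorithm.

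Section 1 proves the inequality and Section 2 studies one step of the walk. Section 3 contains the algorithm and the main theorem. Apart from textbook analysis and probability, we quote only the deterministic rounding of Grötschel, Lovász and Schrijver (1988) [GLS], which [LS] also quotes.

### b. Computational model.

A *weak membership oracle* for $K$ receives a rational point and a tolerance $\eta>0$. It may answer YES only if the point is within distance $\eta$ of $K$, and NO only if it is within distance $\eta$ of the complement. A *weak separation oracle* accompanies each NO with a hyperplane separating the point from $K$ up to error $\eta$. It is *well guaranteed* if we are given $r,R>0$ such that $K$ contains some ball of radius $r$ and lies in the ball of radius $R$ about the origin.

Evaluating an elementary function counts as one arithmetic operation. We first work with exact real numbers and exact membership tests, and remove both assumptions at the end of the proof of Theorem 3.1.

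### Notation and preliminaries.

Throughout, $n\ge2$ and $0<\varepsilon,\delta\le1/2$. All functions are Borel measurable. We write $B$ for the euclidean unit ball, and $N(u,v)$ for the normal distribution on $\mathbb R^n$ with mean $u$ and covariance matrix $vI$.

**0.1. Lemma.** *Let $K\supseteq B$ be a convex body, and put $S_\tau=(1+\tau)K\setminus(1-\tau)K$.*

(a) *If $X\sim N(0,v)$, $c\ge1$ and $0<\tau\le1/n$, then*
$$\mathrm{Prob}(X\in cK)\le c^n\,\mathrm{Prob}(X\in K),\qquad \mathrm{Prob}(X\in S_\tau)\le3n\tau\,\mathrm{Prob}(X\in K).$$

(b) *If $X\sim N(u,v)$, $s>0$ and $u\notin(1+s)K$, then $\mathrm{Prob}(X\in K)\le e^{-s^2/(2v)}$.*

**Proof.** (a) The density decreases along rays from the origin. So the substitution $x\mapsto cx$ gives the first inequality, and its reverse for $0<c\le1$. The second follows from $(1+\tau)^n-(1-\tau)^n\le3n\tau$.

(b) Since $K+sB\subseteq(1+s)K$, the body $K$ lies in a halfspace at distance at least $s$ from $u$. Apply the one-dimensional normal tail bound. ∎

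## 1. Normal distributions restricted to convex sets.

### a. An inequality for four functions.

We need a variant of the Prékopa–Leindler inequality, due to Cordero-Erausquin and Maurey (2017). The classical proof by monotone transport works for it; compare Madiman, Melbourne and Roberto (2025).

**1.1. Lemma.** *Let $0<s<1$, and let $f,g,\varphi,\psi:\mathbb R^n\to\mathbb R_+$ be bounded by $\alpha e^{-\beta|x|^2}$ for some $\alpha,\beta>0$. If*
$$f(x)\,g(y)\le\varphi\big((1-s)x+sy\big)\,\psi\big(sx+(1-s)y\big)$$
*for all $x$ and $y$, then $\int f\int g\le\int\varphi\int\psi$.*

**Proof.** Let $n=1$. We may assume that $\int f$ and $\int g$ are positive. Dividing $f,\varphi$ by the first and $g,\psi$ by the second, we may assume that both are 1. For $0<p<1$, let $x(p)$ and $y(p)$ be the least numbers with
$$\int_{-\infty}^{x(p)}f=\int_{-\infty}^{y(p)}g=p.$$
These functions are increasing, hence differentiable almost everywhere. They carry Lebesgue measure to the measures with densities $f$ and $g$, so preimages of null sets are null. We may therefore differentiate, and get $f(x)x'=g(y)y'=1$ for almost all $p$.

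The functions $X=(1-s)x+sy$ and $Y=sx+(1-s)y$ are also increasing, and
$$X'Y'=x'y'+s(1-s)(x'-y')^2\ge x'y'.$$
Hence $\varphi(X)X'\cdot\psi(Y)Y'\ge1$ almost everywhere. By substitution (which gives an inequality for arbitrary increasing functions) and Cauchy–Schwarz,
$$\int\varphi\int\psi\ \ge\ \int_0^1\varphi(X)X'\,dp\int_0^1\psi(Y)Y'\,dp\ \ge\ 1.$$

For $n>1$, fix the last coordinates of $x$ and $y$, and apply the case $n-1$ to the four corresponding sections. This shows that the integrals over the first $n-1$ coordinates satisfy the hypothesis in dimension 1. Now apply the case $n=1$. ∎

### b. Averaging a pair of functions.

**Definition.** Let $L>0$ and $c\ge0$. A pair $(f,g)$ of bounded non-negative functions on a set $C\subseteq\mathbb R^n$ is *$(L,c)$-bounded* if
$$f(x)\,g(y)\le e^{L|x-y|+c}\qquad\text{for all }x,y\in C.$$

**1.2. Lemma.** *Let $C$ be a convex body or $\mathbb R^n$, and let $v>0$. For a bounded function $f$ on $C$, put*
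$$\hat f(u)=\mathbf E\big(f(X)\mid X\in C\big),\qquad X\sim N(u,v).$$
*If $(f,g)$ is $(L,c)$-bounded on $C$, then $(\hat f,\hat g)$ is $(L,c+L^2v)$-bounded on $\mathbb R^n$.*

**Proof.** Rescaling the space and the function $f$, we may assume that $v=1$ and $c=0$. Fix two points $u_1,u_2$ at distance $d$, and put
$$\varphi(x)=1_C(x)e^{-|x-u_1|^2/2},\qquad \psi(y)=1_C(y)e^{-|y-u_2|^2/2},\qquad s=\frac{L}{2L+d}.$$
Let $x,y\in C$ and $z=x-y$. By convexity, $x-sz$ and $y+sz$ belong to $C$. Expanding the squares, we get
$$\log\frac{\varphi(x)\,\psi(y)}{\varphi(x-sz)\,\psi(y+sz)}=s\langle z,u_1-u_2\rangle-s(1-s)|z|^2.$$
Therefore
$$\frac{f(x)\varphi(x)\;g(y)\psi(y)}{\varphi(x-sz)\,\psi(y+sz)}\le\exp\Big((L+sd)|z|-s(1-s)|z|^2\Big)\le\exp\frac{(L+sd)^2}{4s(1-s)}=e^{Ld+L^2}.$$
The last equality uses $L+sd=2L(1-s)$ and $(1-s)/s=(L+d)/L$.

Extend $f$ and $g$ by zero outside $C$, and apply Lemma 1.1 to $f\varphi$, $g\psi$, $e^{Ld+L^2}\varphi$ and $\psi$. We obtain
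$$\hat f(u_1)\,\hat g(u_2)=\frac{\int f\varphi\int g\psi}{\int\varphi\int\psi}\le e^{Ld+L^2}.\qquad∎$$

## 2. A random walk in a convex body.

### a. The step.

Let $K\supseteq B$ be a convex body. Fix $b\ge2$ and $0<\lambda\le2n$, and put
$$h=\frac1{2n^2b},\qquad\kappa=1+\lambda h\le1+\frac1{2n}.$$

A *$\lambda$-step* from $x\in K$ is made as follows. Draw $y$ from $N(x,h)$ and put $u=y/\kappa$. Then draw independent *trial points* from $N(u,h/\kappa)$ until one lies in $K$, and move to that point. We denote by $(Pf)(x)$ the expected value of $f$ at the new point.

Let $F(x)=e^{-\lambda|x|^2/2}$, and let $Q$ be the distribution on $K$ with density proportional to $F$. To describe a step started from $Q$, take $X\sim N(0,1/\lambda)$, draw $Y$ from $N(X,h)$, and put $U=Y/\kappa$. Then $U$ has the same distribution as $X/\sqrt\kappa$. Completing the square shows that, given $U=u$, the distribution of $X$ is $N(u,h/\kappa)$.

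If $x\sim Q$, then $(x,u)$ is distributed as $(X,U)$ conditioned on $X\in K$. So, given $u$, the old and the new point are independent and identically distributed. They can therefore be interchanged, which means that for bounded $f$ and $g$,
$$\int_K(Pf)\,g\,F=\int_Kf\,(Pg)\,F.\tag{2.1}$$

**2.1. Lemma.** *If $(f,g)$ is $(L,c)$-bounded on $K$, then $(Pf,Pg)$ is $(L/\kappa,\,c+2L^2h)$-bounded on $K$.*

**Proof.** We obtain $Pf$ from $f$ by three operations. First we average as in Lemma 1.2, with $C=K$ and $v=h/\kappa$. Then we substitute $u=y/\kappa$. Finally we average with $C=\mathbb R^n$ and $v=h$. The substitution divides $L$ by $\kappa$, and each averaging adds at most $L^2h$ to $c$. ∎

### b. The cost of a step.

Call a step *exceptional* if $u\notin(1+1/n)K$.

**2.2. Lemma.** *For a $\lambda$-step started from the distribution $Q$, the following hold.*

(a) *The step is exceptional with probability at most $16e^{-b}$.*

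(b) *The number of trial points, counted as 0 if the step is exceptional, has expectation at most 4.*

(c) *For $0<\tau\le1/n$, the expected number of trial points in $S_\tau$ is at most $3n\tau$.*

**Proof.** Let $\nu$ be the distribution of $U$, and put
$$p=\mathrm{Prob}(X\in K),\qquad a(u)=\mathrm{Prob}(X\in K\mid U=u).$$
The point $u$ of our step has distribution $a\,d\nu/p$. Given $u$, the expected number of trials is $1/a(u)$.

Put $K_j=(1+j/n)K$. By Lemma 0.1(a),
$$\nu(K_j)=\mathrm{Prob}(X\in\sqrt\kappa\,K_j)\le\kappa^{n/2}(1+j/n)^n\,p\le e^{j+1/4}\,p.$$
By Lemma 0.1(b), we have $a\le e^{-bj^2}$ outside $K_j$. Summing over the sets $K_{j+1}\setminus K_j$, we see that the probability in (a) is at most
$$\sum_{j\ge1}e^{-bj^2}e^{j+5/4}\le e^{5/4}\sum_{j\ge1}e^{-(b-1)j}\le16e^{-b}.$$
The expectation in (b) is
$$\int_{K_1}\frac1a\cdot\frac{a\,d\nu}{p}=\frac{\nu(K_1)}p\le e^{5/4}<4.$$
For (c), the expected number given $u$ is $\mathrm{Prob}(X\in S_\tau\mid U=u)/a(u)$. Integrating against $a\,d\nu/p$ gives $\mathrm{Prob}(X\in S_\tau)/p\le3n\tau$. ∎

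## 3. A volume algorithm.

### a. Preliminary part.

We quote the following result.

**Rounding Theorem** ([GLS], Sections 3.3 and 4.6). *Given a well-guaranteed weak separation oracle for $K$, one can find an invertible affine map $A$ with*
$$B\subseteq A(K)\subseteq DB,\qquad D=O(n^{3/2}),$$
*in deterministic polynomial time, using $O(n^3\log(2R/r))$ oracle calls.*

The count of calls refers to the shallow-cut ellipsoid method with parameter $1/(2n)$. Each iteration tests $2n$ points, and either stops or shrinks the volume of an enclosing ellipsoid by a factor $e^{-\Omega(1/n)}$. So there are $O(n^2\log(2R/r))$ iterations.

### b. The main part.

Assume that $B\subseteq K\subseteq DB$.

**Volume Algorithm.** (a) Set
$$b=40+8\log(nD/\varepsilon),\qquad h=\frac1{2n^2b},\qquad\ell=\lceil\log(2nD^2)\rceil,$$
$$k=\lceil8\ell D^2/h\rceil,\qquad T=k\ell,\qquad M=\lceil1200/\varepsilon^2\rceil,\qquad\lambda_t=2n(1-1/k)^t.$$

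(b) A *run* begins by drawing $x_0$ from $N(0,1/(2n))$. If $x_0\notin K$, it returns $\xi=0$. Otherwise, for $t=1,\dots,T$, it obtains $x_t$ from $x_{t-1}$ by one $\lambda_{t-1}$-step, and returns
$$\xi=\Big(\frac\pi n\Big)^{n/2}\exp\Big(\frac12\sum_{t=1}^T(\lambda_{t-1}-\lambda_t)|x_t|^2+\frac12\lambda_T|x_T|^2\Big).$$

(c) Output the average $\zeta$ of $M$ independent runs. If this would take more than $420MT$ membership tests, stop and output 0.

### c. Analysis of the algorithm.

**3.1. Theorem.** *Let $K$ be a convex body given by a weak membership oracle, with $B\subseteq K\subseteq DB$ for a known $D$. With probability at least $3/4$, the output of the Volume Algorithm satisfies*
$$(1-\varepsilon)\mathrm{vol}(K)\le\zeta\le(1+\varepsilon)\mathrm{vol}(K).\tag{3.1}$$
*The number of oracle calls is at most*
$$420MT=O\big(n^2D^2\varepsilon^{-2}\log^2(nD)\log(nD/\varepsilon)\big).$$
*Each call is accompanied by $O(n)$ arithmetic operations on numbers with $O(\log(nD/\varepsilon))$ bits.*

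The two statements of [LS] follow from this theorem.

**3.2. Corollary.** *If a convex body $K$ is given by a well-guaranteed weak separation oracle, then (3.1) can be achieved with probability at least $1-\delta$, in polynomial time, using*
$$O\big(n^5\varepsilon^{-2}\log^2n\,\log(n/\varepsilon)\log(1/\delta)+n^3\log(2R/r)\big)$$
*oracle calls.*

If $R/r<n^n$, the second term can be dropped. Since $\log(n/\varepsilon)=O(\log n\log(1/\varepsilon))$, this gives all three parts of Corollary 4.2 of [LS].

**3.3. Corollary.** *Let $K$ be a convex body given by a weak membership oracle. Suppose that for a known $m$ with $1\le m\le n^{3/2}$,*
$$\mathrm{vol}(K\cap B)\ge\tfrac23\mathrm{vol}(B),\qquad\mathrm{vol}(K\cap mB)\ge\tfrac23\mathrm{vol}(K).$$
*Then (3.1) can be achieved with probability at least $3/4$ using*
$$O\big(n^3m^2\varepsilon^{-2}\log^2(1/\varepsilon)\cdot\log^2(n\log(2/\varepsilon))\cdot\log(n/\varepsilon)\big)$$
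*oracle calls, each accompanied by $O(n)$ arithmetic operations on numbers with $O(\log(n/\varepsilon))$ bits.*

The range of $m$ is the one assumed in [LS]. Each of the last two factors is $O(n+\log(1/\varepsilon))$, so this gives Theorem 4.1 of [LS].

**Proof of Theorem 3.1.** We first study one run, without the stopping rule. Let $F_t$, $Q_t$ and $P_t$ be the objects $F$, $Q$ and $P$ of Section 2 for $\lambda=\lambda_t$. Put
$$Z_t=\int_KF_t,\qquad w_t=F_t/F_{t-1},\qquad W_t=w_1(x_1)\cdots w_t(x_t),\qquad W_0=1.$$
For $i=0,1,2$, define functions on $K$ by
$$f_{i,0}=1,\qquad f_{i,t}=w_t^{\,i-1}\cdot P_{t-1}f_{i,t-1}.$$
In particular, $f_{1,t}=1$ for all $t$. In Claims 1–3 we take $0\le t\le T$ and condition on $x_0\in K$, so that $x_0\sim Q_0$.

**Claim 1.** *For $i=0,1,2$ and every bounded function $\psi$ on $K$,*
$$\mathbf E\big(W_t^{\,i}\,\psi(x_t)\big)=\frac1{Z_0}\int_K\psi\,f_{i,t}\,F_t.$$

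**Proof.** This is clear for $t=0$. For $t\ge1$, the Markov property, the induction hypothesis and (2.1) give
$$\mathbf E\big(W_t^{\,i}\,\psi(x_t)\big)=\frac1{Z_0}\int_KP_{t-1}(w_t^{\,i}\psi)\,f_{i,t-1}\,F_{t-1}=\frac1{Z_0}\int_K\psi\,w_t^{\,i}\,(P_{t-1}f_{i,t-1})\,F_{t-1}.$$
Now substitute $F_{t-1}=F_t/w_t$. ∎

**Claim 2.** *For all $x,y\in K$, we have $f_{2,t}(x)\,f_{0,t}(y)\le5$.*

**Proof.** Let $L=2D/(kh)$. We show by induction that $(f_{2,t},f_{0,t})$ is $(L,2tL^2h)$-bounded. This is clear for $t=0$.

Let $t\ge1$, $\lambda=\lambda_{t-1}$ and $\kappa=1+\lambda h\le2$. By Lemma 2.1, the pair $(P_{t-1}f_{2,t-1},\,P_{t-1}f_{0,t-1})$ is $(L/\kappa,2tL^2h)$-bounded. For $x,y\in K$,
$$\log\frac{w_t(x)}{w_t(y)}=\frac\lambda{2k}\big(|x|^2-|y|^2\big)\le\frac{\lambda D}k|x-y|=\frac{L\lambda h}2|x-y|\le\Big(L-\frac L\kappa\Big)|x-y|.$$
So multiplying the two functions by $w_t$ and $1/w_t$ raises the first parameter to at most $L$. This completes the induction.

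It follows that $f_{2,t}(x)f_{0,t}(y)\le e^{3/2}<5$, because
$$2DL+2TL^2h=\frac{4D^2}{kh}+\frac{8\ell D^2}{kh}\le\frac32.\qquad∎$$

**Claim 3.** *We have $\mathbf E(W_t^2)\le5(Z_t/Z_0)^2$, and the distribution of $x_t$ is at most $5Q_t$.*

**Proof.** By Claim 1, $\mathbf E(W_t)=Z_t/Z_0$, and $x_t$ has density $\rho_t=f_{0,t}F_t/Z_0$. Multiply the inequality of Claim 2 by $F_t(x)F_t(y)/Z_0^2$ and integrate over $x\in K$. Using Claim 1 with $i=2$, we get
$$\mathbf E(W_t^2)\,\rho_t(y)\le5\,\big(\mathbf E\,W_t\big)^2\,\frac{F_t(y)}{Z_t}.$$
Integrating over $y$ gives the first assertion. The second follows from $\mathbf E(W_t^2)\ge(\mathbf E\,W_t)^2$. ∎

We now drop the conditioning and consider the three ways in which the algorithm can fail.

**I. The statistical error.** Let $p_0=\mathrm{Prob}(x_0\in K)=(n/\pi)^{n/2}Z_0$. Since $\mathbf E|x_0|^2=1/2$ and $B\subseteq K$, Markov's inequality gives $p_0\ge1/2$. When $x_0\in K$, the run returns
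$$\xi=\frac{Z_0}{p_0}\cdot\frac{W_T}{F_T(x_T)}.$$
So Claim 1, with $i=1$ and $\psi=1/F_T$, gives
$$\mathbf E(\xi)=\mathrm{vol}(K).$$
We have $\lambda_T\le2ne^{-\ell}\le D^{-2}$, and hence $F_T^2\ge1/e$ on $K$. By Claim 3,
$$\mathbf E(\xi^2)\le5eZ_T^2/p_0\le28\,\mathrm{vol}(K)^2.$$
By Chebyshev's inequality, the average of $M$ runs has relative error more than $\varepsilon/2$ with probability at most $4\cdot27/(M\varepsilon^2)\le0.09$.

**II. The stopping rule.** There are at most $MT$ steps. By Claim 3, the bounds of Lemma 2.2, multiplied by 5, hold for each of them.

Since $\ell\le2nD$ and $k\le17\ell n^2D^2b$, we have $MT\le10^5(nD/\varepsilon)^4b$. Also,
$$be^{-b}\le e^{-b/2}=e^{-20}(nD/\varepsilon)^{-4}.$$
So the probability that some step is exceptional is at most
$$80MTe^{-b}\le8\cdot10^6e^{-20}<0.02.$$
The starting points and the non-exceptional steps need at most $M+20MT\le21MT$ tests in expectation. They need more than $420MT$ with probability at most $0.05$. Hence the stopping rule is invoked with probability at most $0.07$.

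**III. Numerical errors and the weak oracle.** Let $\tau=1/(420nMT)$. By Lemmas 0.1(a) and 2.2(c) and Claim 3, the exact algorithm tests a point of $S_\tau$ with probability at most
$$3n\tau(M+5MT)<0.05.$$
Suppose that it tests no such point. We have $(1-\tau)K+\tau B\subseteq K$ and $K+\tau B\subseteq(1+\tau)K$. So a weak oracle with tolerance $\tau/3$ gives the same answers as the exact test, even if every tested point is displaced by up to $\tau/2$.

Let $\eta$ be a sufficiently large constant power of $\varepsilon/(nD)$, and compute with $O(\log(1/\eta))$ bits. The algorithm uses $O(nMT)$ standard normal variables. The Box–Muller formula produces each of them to within $\eta$, except with probability $\eta$, from $O(\log(1/\eta))$ random bits. So with probability at least $0.99$, all of them are accurate and of size $O(\log(1/\eta))$.

A trial point has the form
$$(x+\sqrt h\,\gamma)/\kappa+\sqrt{h/\kappa}\,\gamma',$$
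where $\gamma,\gamma'$ are standard normal vectors. Since $\kappa\ge1$, an error in $x$ is not magnified. Thus, as long as the oracle answers agree, the errors of successive steps merely add up.

The quantities $D$, $M$, $T$ and $1/\tau$ are bounded by a polynomial in $nD/\varepsilon$. Hence, by induction over the tests, every computed point is within $\tau/2$ of the exact one, and all answers agree. For the same reason, $\log\xi$ is computed to within $\varepsilon/20$ whenever $\xi\ne0$. Keeping $\xi$ and $\zeta$ in floating point form, we obtain $\zeta$ with an additional relative error of at most $\varepsilon/10$.

The failure probabilities add up to at most $0.09+0.07+0.05+0.01<1/4$, and otherwise (3.1) holds. Each test is accompanied by $O(1)$ vector operations. ∎

**Proof of Corollary 3.2.** Apply the Rounding Theorem once. Then apply Theorem 3.1 to $A(K)$ independently $O(\log(1/\delta))$ times, and take the median, as in Jerrum, Valiant and Vazirani (1986). By Chernoff's inequality, with probability at least $1-\delta$ more than half of the estimates have relative error at most $\varepsilon$, and then so does the median. Finally, divide by $|\det A|$. ∎

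As in [LS], a membership test for $A(K)$ costs one call to the oracle for $K$ and one application of $A^{-1}$.

**Proof of Corollary 3.3.** We reduce approximate sandwiching to exact sandwiching.

First, $K$ contains the ball of radius $\rho=1/(3\sqrt n)$ about the origin. Otherwise, for some unit vector $z$ and some $\rho'<\rho$, it would lie in the halfspace $\langle z,x\rangle\le\rho'$. Every hyperplane section of $B$ has $(n-1)$-dimensional volume at most $(\sqrt n/2)\mathrm{vol}(B)$. So this halfspace contains less than $\frac12+\frac16=\frac23$ of $B$, a contradiction.

Second, we prove a form of the tail bound of Borell (1974). Put
$$q(s)=\frac32\cdot\frac{\mathrm{vol}(K\setminus sB)}{\mathrm{vol}(K)},$$
so that $q(m)\le1/2$. The midpoint of a point of $K\cap mB$ and a point of $K\setminus(2s+m)B$ lies in $K\setminus sB$. Apply Lemma 1.1 with parameter $1/2$, taking for $f$ and $g$ the indicators of the first two sets and for $\varphi=\psi$ that of the third. This gives
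$$q(2s+m)\le q(s)^2.$$
Hence $q(s_j)\le2^{-2^j}$ for $s_j=(2^{j+1}-1)m$. Take the least $j$ with $2^j\ge\log_2(2/\varepsilon)$. Then $s_j=O(m\log(1/\varepsilon))$, and at most a fraction $\varepsilon/3$ of $K$ lies outside $s_jB$.

The body $K'=3\sqrt n\,(K\cap s_jB)$ satisfies $B\subseteq K'\subseteq DB$, where
$$D=3\sqrt n\,s_j=O\big(\sqrt n\,m\log(1/\varepsilon)\big).$$
A point within distance $\eta$ of both $3\sqrt nK$ and $DB$ lies in $(1+\eta)K'$, and so is within $\eta D$ of $K'$. Thus one call to the oracle for $K$ and one computation of a norm give a weak membership test for $K'$. Apply Theorem 3.1 to $K'$ with error $\varepsilon/2$, and divide the result by $(3\sqrt n)^n$. ∎
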